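# Rich either way: hidden symmetries reveal when linear networks can tell upstream from downstream

Claude

*Autonomous unpublished manuscript*

## Abstract

An unbalanced initialization has a direction: it speeds up either the early layers (upstream) or the late layers (downstream). We ask whether this direction can be detected from the predictions that a linear network makes while it learns. Often it cannot. From an orthogonal initialization of any depth, permuting the layer-wise learning rates leaves the gradient flow trajectory of the function unchanged on every dataset. For three-layer networks of arbitrary widths, we classify the initializations that learn identically on all tasks. For infinitely wide random networks, we settle the question at every depth. Reversing the order of the learning rates changes nothing unless there are at least four layers, the hidden layers are not isometries, and the inputs are not whitened. Even then, the two trajectories agree through sixth order in the size of the labels, and generically they separate at order seven. In piecewise linear networks they separate at first order.

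## 1 Introduction

Two networks that compute the same function can respond very differently to training. The best-known cause is the overall scale of the weights, which moves a network between lazy and rich learning [2, 3]. Kunin et al. [1] studied a second cause, the relative scale of the layers, and emphasized that its sign matters.

**Direction of imbalance.** In the single-neuron model of [1], an upstream initialization learns lazily, while a downstream one passes through a delayed rich phase. For square two-layer networks with isotropic imbalance $\delta$, however, their function space equation involves only $\delta^2$. These two examples leave open whether a deep linear network is sensitive to the *order* of its fast and slow layers.

**Twin networks.** We call two networks *twins* if they compute the same function at all times when trained on any finite sequence of datasets, each for any duration. Twins share their loss curves, their Neural Tangent Kernel (NTK) at all times, and their implicit bias. Rotating a hidden layer gives a trivial twin. We ask what other twins exist, and whether an upstream network is a twin of its downstream mirror image.

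**Our contributions.** In Section 3 we show that the order of the layer speeds is irrelevant under orthogonal initialization, at finite width and any depth (Theorem 3.2). Section 4 contains our two main results. The first is a complete invariant for three-layer twins, with no assumption of balance, alignment or width (Theorem 4.1). The second determines when a wide random network differs from its mirror image, and at what order (Theorem 4.3). Section 5 contrasts this with nonlinear networks.

**Notation.** A linear network computes $\beta=W_L\cdots W_1\in\mathbb R^{c\times d}$. To include infinite width, hidden spaces may be real Hilbert spaces and layers may be bounded operators. Given learning rates $\eta_l>0$ and a *signal* $R(t)\in\mathbb R^{c\times d}$, the weights evolve by
$$\dot W_l=\eta_l\,(W_L\cdots W_{l+1})^\top R\,(W_{l-1}\cdots W_1)^\top. \tag{1}$$
Gradient flow on the squared error of a dataset $(X,Y)$ is the case $R=Y^\top X-\beta X^\top X$. We write $D_R$ for the time derivative along (1) with constant signal $R$, so that the map $R\mapsto D_R\beta$ represents the NTK.

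Scales and rates are interchangeable. If $\prod_l\alpha_l=1$, then the weights $\alpha_lW_l$ satisfy (1) with rates $\alpha_l^2\eta_l$ and give the same $\beta$. In particular, we can *equalize* the rates to their geometric mean.

## 2 Related Work

**Linear networks.** Exact solutions for whitened data go back to [4, 5] and now cover two-layer networks with isotropic imbalance [1, 6]. Closed equations for $\beta$ hold approximately in wide two-layer networks [7], and exactly at any depth when every imbalance is a multiple of the identity [8]. Closest to our question, Tao [9] classifies the wide two-layer initializations with such an equation and shows that each reproduces the flow of a narrow network. These are two-layer twins. Our Proposition 3.1 follows directly from the known closed dynamics of the weight covariance [5, 10], and serves as a building block. Our theorems concern deeper networks and do not require a closed equation for $\beta$. Pang et al. [11] compare layer-wise learning rates over two gradient steps with two trained layers.

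**Infinite-width networks.** The feature learning limit of deep linear networks is described in [12, 13]. The iterated derivatives that we study form the neural tangent hierarchy [14], and diagram expansions of gradient flow are developed in [15]. To our knowledge, their behavior under reversal of the layers has not been determined.

**Identifiability.** Linear networks with the same function can have different representations [16], and learning can expose such hidden differences [17]. We study the differences that learning cannot expose. This is an observability problem in the sense of control theory [18, 19]. We also borrow the use of resolvents as dynamical variables from integrable systems [20], and the encoding of noncrossing trees by rational functions from Chapoton [21].

## 3 A Minimal Symmetry that Exchanges Upstream and Downstream

We begin with two adjacent layers.

**Proposition 3.1.** *Let all learning rates be equal. Replace $W_l,W_{l+1}$ by layers $W_l',W_{l+1}'$, of any intermediate width, such that for some $s\in\mathbb R$*
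$$W_{l+1}'W_l'=W_{l+1}W_l,\qquad W_l'^\top W_l'=W_l^\top W_l+sI,\qquad W_{l+1}'W_{l+1}'^\top=W_{l+1}W_{l+1}^\top-sI .$$
*The result is a twin. When $L=2$, every two-layer twin with the same rates has this form.*

Consider the single neuron $\beta=aw^\top$ of [1], with $d\ge2$ and $\delta=a^2-\|w\|^2$.

***Upstream.*** For $\delta>0$, take $s=\delta$, $W_1'=(ww^\top+\delta I)^{1/2}$ and $W_2'=\operatorname{sgn}(a)w^\top$. This twin has imbalance $W_2'^\top W_2'-W_1'W_1'^\top=-\delta I_d$. One upstream neuron therefore learns exactly as $d$ downstream neurons do.

***Balanced and downstream.*** Any two-layer twin has $s\ge0$, because $ww^\top+sI\succeq0$. It also has $\|\beta\|^2\le(a^2-s)(\|w\|^2+s)$, that is, $s(\delta-s)\ge0$. For $\delta\le0$ this forces $s=0$, so the bottleneck blocks the exchange.

An orthogonal initialization has no such obstruction.

**Theorem 3.2.** *Let $W_l=\sigma_lO_l$ with $\sigma_l>0$, where $O_l^\top O_l=I$ for $l<L$ and $O_lO_l^\top=I$ for $l>1$. Any permutation of the pairs $(\sigma_l,\eta_l)$ among the layers, with the $O_l$ left in place, gives a twin.*

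This covers the usual orthogonal initialization at every width $h\ge\max(c,d)$. The experiments of [1] divide the first layer by $\alpha$ and multiply the last by $\alpha$. In an orthogonally initialized linear network with equal rates, the choices $\alpha$ and $1/\alpha$ have identical learning curves.

The hidden representations do depend on the order. By (1),
$$W_1^\top W_1(t)=\sigma_1^2I+\eta_1\int_0^t(R^\top\beta+\beta^\top R)\,dt',$$
and the integral is shared by all twins. Two networks can thus have the same NTK at all times while the changes in their first-layer kernels differ by an arbitrarily large factor. Proofs for this section are in Appendix A.

## 4 Wide and Deep Linear Networks

**Three-layer networks.** Write $\beta=U^\top WV$ and take all rates equal to one. For large $\lambda$, define
$$A(\lambda)=I_c+U^\top(\lambda-WW^\top)^{-1}U,\qquad B(\lambda)=I_d+V^\top(\lambda-W^\top W)^{-1}V,$$
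$$Z(\lambda)=U^\top W(\lambda-W^\top W)^{-1}V,\qquad K(\lambda)=\lambda\,A(\lambda)\otimes B(\lambda).$$

**Theorem 4.1.** *Two three-layer networks of any hidden widths, the first with nonzero NTK, are twins if and only if there is an $s\in\mathbb R$ such that*
$$Z'(\lambda)=Z(\lambda+s)\qquad\text{and}\qquad K'(\lambda)=K(\lambda+s).$$

With two layers, learning is blind to one number. With three it is also blind to a whole function, since $K$ is unchanged when a scalar factor $g(\lambda)$ moves from the input side $B$ to the output side $A$. At a fixed finite width, the consequences depend on the dimensions.

**Corollary 4.2.** *Fix both hidden widths equal to $h$, and identify networks that differ by orthogonal changes of hidden bases. If $c=d=1$, a generic network has exactly $3\cdot2^h$ twins, counting itself. If $c,d\ge2$, a generic network is its own only twin.*

Both results are proved in Appendix B.

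**Deep random networks.** Fix $c$ and $d$, and let all hidden widths equal $h\to\infty$. The layers are independent, and $W_1$ and $W_L$ have i.i.d. $\mathcal N(0,1/h)$ entries. The interior layers share a law that is invariant under left and right orthogonal multiplication, and their operator norms are bounded by a constant with probability tending to one. The empirical law of their squared singular values converges in probability to a law $\mu$ with mean one and no atom at zero.

Gaussian layers give the Marchenko–Pastur law, and orthogonal layers give a point mass. This is the feature learning scaling, and $\beta(t)$ has a deterministic limit (Appendix C.1). Relative scales are absorbed into the profile $\eta=(\eta_1,\dots,\eta_L)$. The *mirror* network has the profile $(\eta_L,\dots,\eta_1)$.

**Theorem 4.3.** *Let $\beta(t)$ and $\beta^{\rm rev}(t)$ be the infinite-width trajectories of a network and its mirror on the dataset $(X,\varepsilon Y)$.*

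*(a) If $L\le3$ or $\mu$ is a point mass, the two networks are twins. If $X^\top X=I$, then $\beta(t)=\beta^{\rm rev}(t)$ for all $L,\mu,\varepsilon$ and $t$.*

*(b) In all cases there is a function $E$ such that, uniformly on bounded time intervals,*
$$\beta(t)-\beta^{\rm rev}(t)=\varepsilon^7E(t)+O(\varepsilon^8).$$

*(c) Suppose that $L\ge4$ and $\mu$ is not a point mass. For every $\eta$ outside a proper algebraic subset, and almost every dataset with at least four examples and $d\ge4$, we have $E(t)\ne0$ except at isolated times.*

Part (a) holds at every label size, so it includes the rich regime. It also shows that exact solutions for whitened data cannot reveal an effect of direction in these networks.

To interpret (b), note that the term of order $\varepsilon$ in $\beta$ is lazy learning, and that feature learning contributes at orders $\varepsilon^3,\varepsilon^5,\dots$ The first two feature learning corrections are blind to direction at every depth. Training $\tau\beta$ on fixed labels, as in [3], corresponds to $\varepsilon=1/\tau$. The predictions then depart from the lazy ones at order $\tau^{-2}$, and from those of the mirror network only at order $\tau^{-6}$.

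The proof, in Appendix C, expands the response in noncrossing trees. Their contributions to the difference cancel when they have at most six vertices. On eight vertices we exhibit a coefficient equal to $-8(m_3-m_2^2)$, where $m_k$ is the $k$th moment of $\mu$.

## 5 Piecewise Linear Networks

Standard kernel formulas [2, 23] show how differently a nonlinear network behaves. Take Gaussian weights and the activation $\max(z,\gamma z)$ with $0\le\gamma<1$, normalized to preserve variance. For unit inputs at angle $\varphi$, the infinite-width NTK at initialization is
$$\Theta(\varphi)=\sum_{l=1}^L\eta_l\cos\varphi_{l-1}\prod_{k=l-1}^{L-2}(1-b\varphi_k),\qquad b=\frac{(1-\gamma)^2}{\pi(1+\gamma^2)},$$
where $\varphi_k=\varphi+O(\varphi^2)$ is the angle after $k$ hidden layers. Hence
$$\Theta(\varphi)-\Theta^{\rm rev}(\varphi)=-b\varphi\sum_l(L+1-2l)\eta_l+O(\varphi^2).$$
The sum is nonzero for every monotone, nonconstant profile. Direction is therefore visible at first order in the labels, even with two layers.

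## 6 Conclusion

A wide linear network distinguishes upstream from downstream only when depth at least four, a spread of singular values and anisotropic inputs occur together. Near the lazy regime, the distinction is then of seventh order. This supports the view of [1] that the advantage of upstream initialization comes from nonlinearity. It also shows that learning behavior need not reveal where in a network the learning takes place.

**Limitations.** Our results concern gradient flow, not finite step sizes. Theorem 4.3(b) does not bound the effect of direction far from the lazy regime, and we have not determined the exceptional profiles in (c).

**Future work.** Classifying all twins with four or more layers remains open.

## A Twin Networks

### A.1 Tasks, signals and derivatives

**Lemma A.1.** *Let $F$ be a polynomial function of the weights of one or more networks driven by the same signal, and let $\mathcal S$ be a subspace of $\mathbb R^{c\times d}$. Then $F$ vanishes along all piecewise continuous signals in $\mathcal S$ if and only if $D_{R_k}\cdots D_{R_1}F=0$ at initialization for all $k\ge0$ and all $R_i\in\mathcal S$.*

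*Proof.* For necessity, differentiate in the durations of a piecewise constant signal. Conversely, along a constant signal each iterated derivative is analytic in time, and its Taylor coefficients are again iterated derivatives. All of them therefore remain zero. This covers piecewise constant signals, and continuous dependence on the signal gives the rest. ∎

**Lemma A.2.** *Two networks are twins if and only if they produce the same $\beta(t)$ for every piecewise continuous signal, for as long as both solutions exist.*

*Proof.* Suppose the responses agree. Feed the second network the signal that the first generates during training. The outputs coincide, so this is also the second network's own training signal. Conversely, datasets with $Y^\top X=R$ and $X^\top X=\epsilon I$ produce the constant signal $R$ as $\epsilon\to0$. Twins thus agree on piecewise constant signals, and by continuity on all signals. ∎

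The first half of this proof also shows that twins agree under gradient flow on any $C^2$ loss of $\beta$.

### A.2 Proving Proposition 3.1 and Theorem 3.2

*Proof of Proposition 3.1.* Absorb the common rate into time. Put $P=W_{l+1}W_l$, $M=W_{l+1}W_{l+1}^\top$, $N=W_l^\top W_l$ and $S=(W_L\cdots W_{l+2})^\top R(W_{l-1}\cdots W_1)^\top$. Then
$$\dot P=MS+SN,\qquad \dot M=SP^\top+PS^\top,\qquad \dot N=S^\top P+P^\top S.$$
The other layers depend on this pair only through $P$. The resulting closed system is invariant under $(M,N)\mapsto(M-sI,N+sI)$, which proves the first claim. For $L=2$, equality of $D_R\beta$ gives $(M'-M)R+R(N'-N)=0$ for all $R$. This forces $N'-N=sI$ and $M'-M=-sI$. ∎

*Proof of Theorem 3.2.* Equalize the rates to their geometric mean $\bar\eta$, which is invariant under permutations. The squared scales become $\tilde\sigma_l^2=\bar\eta\sigma_l^2/\eta_l$. Proposition 3.1 with $s=\tilde\sigma_{l+1}^2-\tilde\sigma_l^2$ exchanges two adjacent scales, and adjacent transpositions generate all permutations. ∎

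## B Three-Layer Linear Networks

### B.1 Resolvent dynamics

Equation (1) reads $\dot U=WVR^\top$, $\dot W=URV^\top$, $\dot V=W^\top UR$. Set
$$\mathsf W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\qquad \mathsf F=\begin{pmatrix}U&0\\0&V\end{pmatrix},\qquad \mathsf R=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix},$$
so that $\dot{\mathsf F}=\mathsf W\mathsf F\mathsf R$ and $\dot{\mathsf W}=\mathsf F\mathsf R\mathsf F^\top$. With $\lambda=z^2$, let
$$\mathsf N=zI+\mathsf F^\top(z-\mathsf W)^{-1}\mathsf F=\begin{pmatrix}zA&Z\\Z^\top&zB\end{pmatrix}.$$
Differentiating and using $\mathsf W(z-\mathsf W)^{-1}=z(z-\mathsf W)^{-1}-I$ gives
$$\dot{\mathsf N}=\mathsf N\mathsf R\mathsf N-z^2\mathsf R-\mathsf R\mathsf F^\top\mathsf F-\mathsf F^\top\mathsf F\mathsf R.$$
Let $[\,\cdot\,]_-$ remove the polynomial part of a Laurent series at $\lambda=\infty$. In blocks, the equation becomes
$$\dot Z=[\lambda ARB]_-+ZR^\top Z,\qquad \dot A=ARZ^\top+ZR^\top A,\qquad \dot B=BR^\top Z+Z^\top RB. \tag{2}$$
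We write $A_k,B_k,Z_k$ for the coefficients of $\lambda^{-k}$. Thus $A_0$ and $B_0$ are identities, $Z_0=0$ and $Z_1=\beta$.

### B.2 Proving Theorem 4.1

**Sufficiency.** View $K$ as the map $S\mapsto\lambda ASB$. By (2),
$$\dot Z=[K(R)]_-+ZR^\top Z,$$
$$\dot K(S)=K(RZ^\top S+SZ^\top R)+ZR^\top K(S)+K(S)R^\top Z.$$
For any solution of these equations, each iterated derivative of $Z_1$ is a universal polynomial in the coefficients of $(Z,K)$. Translating $\lambda$ preserves both the equations and $Z_1$. The two networks therefore have the same iterated derivatives of $\beta$, and Lemmas A.1 and A.2 apply.

**Necessity.** Let $\mathcal O$ be the set of pairs of states that the twins reach under common piecewise constant signals. Every pair in $\mathcal O$ is a pair of twins. The derivatives of $A_1$ and $B_1$ depend only on $\beta$ and $R$, so $C=A_1'-A_1$ and $\tilde C=B_1'-B_1$ are constant on $\mathcal O$.

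*Step 1: $C$ and $\tilde C$ are scalar.* Since the NTK is nonzero, $\beta\ne0$ at some point of $\mathcal O$, and we work at this point. For $R=pq^\top$ with unit vectors $p,q$, direct differentiation gives
$$p^\top(D_R^2\beta)q=4\,p^\top Z_2q+4\,(p^\top A_1p+q^\top B_1q)\,p^\top\beta q.$$
Fix $q$ with $\beta q\ne0$ and subtract these identities for the two networks. On the unit sphere, $(p^\top Cp)(p^\top\beta q)$ then equals a linear form in $p$. This form vanishes on $(\beta q)^\perp$, so it is a multiple of $p^\top\beta q$. Hence $C=aI$ for some $a$. In the same way $\tilde C=\tilde aI$. Put $s=a+\tilde a$.

*Step 2: induction on the coefficients.* For a formal series $g=1+a\lambda^{-1}+g_2\lambda^{-2}+\cdots$ with constant coefficients, define
$$\hat Z=Z(\lambda+s),\qquad \hat A=g(\lambda)A(\lambda+s),\qquad \hat B=\frac{\lambda+s}{\lambda g(\lambda)}B(\lambda+s).$$
This triple satisfies (2), and on $\mathcal O$ it agrees with $(Z',A',B')$ in the coefficients of index at most one. Suppose that it agrees below index $k\ge2$. Let $\delta Z,\delta A,\delta B$ be the differences, primed minus hatted, at index $k$.

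The equation for $Z_{k-1}$ gives $\delta A\,R+R\,\delta B=0$ for all $R$. Hence $\delta A=\gamma I_c$ and $\delta B=-\gamma I_d$ for a function $\gamma$ on $\mathcal O$. The traces of the equations for $A_k$ and $B_k$ give
$$c\,D_R\gamma=2\langle R,\delta Z\rangle=-d\,D_R\gamma .$$
So $\gamma$ is constant and $\delta Z=0$. Adding $\gamma$ to $g_k$ gives agreement at index $k$ and leaves lower coefficients unchanged. By induction, $Z'=\hat Z$ and $K'=\lambda\hat A\otimes\hat B=K(\lambda+s)$. ∎

### B.3 Proving Corollary 4.2

Use singular bases for $W$, with squared singular values $0<w_1<\dots<w_h$. Let $u_i,v_i$ be the rows of $U,V$, which are generically nonzero. Then $K$ has a double pole at each $w_i$.

For a twin, $K'$ has $h$ double poles, at the points $w_i-s$. A pole of $K'$ at zero is at most simple. Hence $W'$ is invertible, with squared singular values $w_i-s$. It follows that $s<w_1$ and $K(s)=K'(0)=0$.

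Suppose $c=d=1$. Each of $A$ and $B$ has one zero in each of the intervals $(-\infty,w_1),(w_1,w_2),\dots,(w_{h-1},w_h)$. Generically these zeros are distinct and nonzero, so there are three choices of $s$. Two zeros of $K$ then remain in each interval. One must go to $A'$ and the other to $B'$, which gives $2^h$ choices.

By interlacing, every choice gives positive residues $u_i'^2$ and $v_i'^2$. The double poles of $K$ give $(w_i-s)u_i'^2v_i'^2=w_iu_i^2v_i^2$. Since $Z=\sum_i\sqrt{w_i}\,u_iv_i/(\lambda-w_i)$, the condition on $Z'$ fixes exactly the signs of the products $u_i'v_i'$. Each choice thus yields one twin, and distinct choices yield distinct twins.

Suppose $c,d\ge2$. Generically the first two diagonal entries of $A$ have no common zero, and the same holds for $B$. Then $K$ vanishes only at zero, so $s=0$. Hence $A'=gA$ and $B'=B/g$ for a rational function $g$ with $g(\infty)=1$. All four matrices have simple poles exactly at the $w_i$, and $A,B$ never vanish. So $g$ has no poles, and $g=1$. The residues of $A,B,Z$ now determine each pair $(u_i,v_i)$ up to a common sign, which is a change of hidden bases. ∎

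## C Deep Random Linear Networks

### C.1 The infinite-width network

A *path* is a product of initial layers and their transposes that starts and ends in the input or output space.

We use asymptotic freeness [22] in the following form: the normalized trace of any word in the interior layers and their transposes converges in probability to a constant determined by $\mu$. Condition on the interior layers and apply concentration of Gaussian quadratic forms to $W_1$ and $W_L$. This gives two facts.

* A path between the input and output spaces converges to zero.
* A path from either space to itself converges to a scalar multiple of the identity. The scalar does not depend on $c$ or $d$.

The scalar is unchanged by the substitution $W_l\mapsto W_{L+1-l}^\top$, which preserves the ensemble up to exchanging $c$ and $d$.

These limits are the paths of a network on Hilbert spaces. To construct it, take the formal span of all words applied to input or output basis vectors. Equip it with the limiting inner product, quotient by null vectors, and complete. The layers act as bounded operators.

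The finite-width trajectories converge in probability to the trajectory of this network, uniformly on bounded time intervals. Indeed, $\sum_l\eta_l^{-1}\int\|\dot W_l\|_F^2\,dt$ is at most the initial loss, which bounds the operator norms independently of width. Euler's method therefore converges uniformly in width. After any fixed number of steps, its output is a polynomial in finitely many paths.

From now on we work with the limit network.

### C.2 Exact symmetries

Suppose $\mu$ is a point mass. For any word $p$ in the interior layers and any interior $l$, the normalized trace of $p^\top(W_l^\top W_l-I)^2p$ tends to zero. The same holds with $W_lW_l^\top$. The interior layers of the limit are thus orthogonal. Also $W_1^\top W_1=I$ and $W_LW_L^\top=I$, so Theorem 3.2 applies. It applies equally when $L=2$, where there are no interior layers.

For $L=3$, equalize the rates with factors $\alpha_l$. Then
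$$Z=0,\qquad K=\lambda\,(1+\alpha_1^2\mathcal G)(1+\alpha_3^2\mathcal G)\,I,\qquad \mathcal G(\lambda)=\int\frac{d\mu(x)}{\lambda-\alpha_2^2x}.$$
Mirroring exchanges $\alpha_1$ and $\alpha_3$, so Theorem 4.1 applies. This proves the first claim of Theorem 4.3(a).

### C.3 An expansion in noncrossing trees

Represent $\langle R_i,\beta\rangle$ by a polygon with corners $0,\dots,L$. The side $W_l$ joins corners $l-1$ and $l$, and the side $R_i$ joins corners $L$ and $0$. By (1), applying $D_{R_i}$ to the trace of a boundary word glues polygon $i$ to one of the free sides $W_l$, matching corners, with a factor $\eta_l$.

The terms of $D_{R_{n-1}}\cdots D_{R_1}\langle R_0,\beta\rangle$ are therefore indexed by two objects:

* an *increasing* tree on $\{0,\dots,n-1\}$, in which each $i\ge1$ has exactly one smaller neighbor;
* a labeling of its edges by layers, with distinct labels at each vertex.

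The glued polygons form a disk. The sides $R_i$ cut its boundary into $n$ paths, which we call *gaps*. By C.1, a term vanishes unless every gap joins two input corners or two output corners. In that case input and output gaps alternate, $n$ is even, and consecutive sides $R_i$ are traversed in opposite directions.

Number these sides by their positions in $\mathbb Z_n$. Glued polygons have opposite orientations, so every edge of the tree joins an even position to an odd one. The tree is also noncrossing, since it can be drawn in the disk with vertex $i$ on the side $R_i$. Let $\mathcal T_n$ be the set of spanning trees on $\mathbb Z_n$ with these two properties. Gap $j$ lies between positions $j$ and $j+1$.

For $T\in\mathcal T_n$, consider the labelings whose disk has the cyclic order of $\mathbb Z_n$ and whose even gaps are input gaps. Let $w(T)$ be the sum, over these labelings, of the product of the rates and of the scalars of the gaps. Then, for even $n$,
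$$D_{R_{n-1}}\cdots D_{R_1}\langle R_0,\beta\rangle=\frac1n\sum_\pi\operatorname{tr}\!\big(R_{\pi(0)}R_{\pi(1)}^\top\cdots R_{\pi(n-1)}^\top\big)\sum_{T\in\mathcal T_n}w(T)\,\mathbf 1[\pi T\text{ is increasing}]. \tag{3}$$
Here $\pi$ ranges over bijections from $\mathbb Z_n$ to $\{0,\dots,n-1\}$, and the factor $1/n$ accounts for the choice of position $0$. For odd $n$ the left side is zero. For $n=2$ we obtain $D_R\beta=\kappa R$ with $\kappa=\sum_l\eta_l$, which is the same for the mirror.

For $n\ge4$, let $g$ range over the dihedral group of $\mathbb Z_n$. Put $\chi(g)=1$ if $g$ preserves the parity of the gaps, and $\chi(g)=-1$ otherwise. Renaming vertices shows that $w(gT)=w(T)$ when $\chi(g)=1$. Replacing each label $l$ by $L+1-l$ exchanges input and output gaps and preserves their scalars. Hence
$$w^{\rm rev}(T)=w(gT)\qquad\text{when }\chi(g)=-1. \tag{4}$$

**Whitened inputs.** Choose orthonormal bases in which $Y^\top X$ is diagonal, and let $R_1,\dots,R_{n-1}$ be diagonal. The trace in (3) then depends only on the diagonal of $R_0$, and does not depend on $\pi$. The number of $\pi$ for which $\pi T$ is increasing is the same for $T$ and $gT$.

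By (4) and Lemma A.1, the network and its mirror have equal, diagonal responses to diagonal signals. The solution driven by $Y^\top X-\operatorname{diag}(\beta)$ is thus the gradient flow of both. This completes the proof of Theorem 4.3(a).

### C.4 Cancellation through order six

**Lemma C.1.** *For $k\le6$, every derivative $D_{R_k}\cdots D_{R_1}\beta$ at initialization is the same for the network and its mirror.*

*Proof.* Only the cases $n=k+1\in\{4,6\}$ remain. By (3) and (4), it suffices to show that
$$\sum_g\chi(g)\,\mathbf 1[\pi gT\text{ is increasing}]=0$$
for all $\pi$ and $T$. Define the rational function
$$\Omega_T=\prod_{\{i,j\}\in T,\ i\text{ even}}\frac1{z_i-z_j}.$$
For $m=1,\dots,n-1$ in turn, take its residue at $z_{\pi^{-1}(m)}=z_{\pi^{-1}(0)}$. If the earlier vertices form a subtree, the next vertex has at most one edge to it, and the residue is nonzero exactly when it has one. The final result is $\pm\mathbf 1[\pi T\text{ is increasing}]$, with a sign that depends only on $\pi$. It therefore suffices to prove
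$$\sum_g\chi(g)\,\Omega_{gT}=0. \tag{5}$$
Put $\zeta_j=z_j-z_{j+1}$, so that $\sum_j\zeta_j=0$. Multiply (5) by $\prod_j(-1)^j\zeta_j$.

*No chord.* Here $T$ is the cycle with one side $j$ removed, and $\Omega_T$ becomes $(-1)^j\zeta_j$. The sum (5) is a multiple of $\sum_j\zeta_j=0$. This is the only case when $n=4$.

*One chord.* For $n=6$ the allowed chords are diameters. Any two cross, so $T$ has at most one. If it has one, then $T$ omits exactly one side in each half of the hexagon.

If both omitted sides are the middle sides of their halves, or neither is, then $T$ is fixed by the half turn or by the reflection in the diameter. Both maps have $\chi=-1$, so (5) holds.

Otherwise the orbit of $T$ consists of the twelve trees that have chord $\{j-1,j+2\}$, omit side $j$, and omit side $j+2$ or $j+4$. Let $S_j=\zeta_{j-1}+\zeta_j+\zeta_{j+1}$. Then $S_{j+3}=-S_j$ and $\zeta_{j+2}+\zeta_{j+4}=-S_j-\zeta_{j+3}$. Up to sign, (5) becomes
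$$\sum_{j\in\mathbb Z_6}\frac{\zeta_j(\zeta_{j+2}+\zeta_{j+4})}{S_j}=-\sum_j\zeta_j-\sum_j\frac{\zeta_j\zeta_{j+3}}{S_j}=0,$$
because the terms $j$ and $j+3$ of the last sum cancel. ∎

### C.5 A nonzero coefficient at order seven

Take $c=1$ and $d=4$. Write $D_j=D_{e_j^\top}$, and let $\beta_j$ be the $j$th entry of $\beta$. Let $\mathcal P(\eta)$ be the value of $D_1^2D_2^2D_3^2D_4\beta_4$ at initialization, minus its value for the mirror. This is a polynomial in $\eta$.

**Lemma C.2.** *For $L\ge4$, the coefficient of $\eta_1\eta_2^4\eta_4^2$ in $\mathcal P$ is $-8(m_3-m_2^2)$.*

*Proof.* Set all rates other than $\eta_1,\eta_2,\eta_4$ to zero. Let $W$ be the layer with rate $\eta_2$. Each term has eight polygons, and each factor $\eta_2$ uses up two sides $W$. The terms with $\eta_2^4$ are thus exactly those in which $W$ does not appear. We extract them by setting $\eta_2=1$ and $W(0)=0$.

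Write $\beta=u^\top WV$, where $u^\top$ and $V$ are the products of the layers above and below $W$. Let $v_j$ be the columns of $V$. Under the signal $e_j^\top$, the other columns are fixed and
$$\dot u=HWv_j,\qquad \dot W=uv_j^\top,\qquad \dot v_j=GW^\top u.$$
For the original network, $G=\eta_1I$ and $H=\eta_4W_3^\top W_3$. For the mirror, $G=\eta_4W_{L-2}W_{L-2}^\top$ and $H=\eta_1I$. The frozen layers outside the trained block drop out, because their Gram matrix on the input or output space is the identity.

At initialization, $V^\top G^kV=p_kI$ and $u^\top H^ku=q_k$. For the original network,
$$p_k=\eta_1^k,\qquad q_k=\eta_4^km_{k+1}. \tag{6}$$
For the mirror, $p$ and $q$ are exchanged. In both cases $p_0=q_0=1$.

Call column $j$ *fresh* if $v_j$ has its initial value and $W\Pi_j=0$ and $\Pi_jv_i=0$ for all $i\ne j$. Here $\Pi_j$ projects onto the closed span of the vectors $G^kv_j$, and it commutes with $G$. All columns start fresh. Under a signal $e_i^\top$ with $i\ne j$, the pair $(W\Pi_j,\Pi_jv_i)$ solves a homogeneous linear equation, so column $j$ stays fresh.

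Put $Q_k=p_{k-1}I+WG^kW^\top$ and $\langle M\rangle=u^\top Mu$. Wherever column $j$ is fresh, differentiation gives
$$D_j\beta_j=\langle Q_1\rangle,\qquad D_ju=0,\qquad D_jQ_k=0,$$
$$D_j^2u=HQ_1u,\qquad D_j^2Q_k=uu^\top Q_{k+1}+Q_{k+1}uu^\top.$$
Since the first derivatives vanish, $D_j^2$ acts there on polynomials in $u$ and the $Q_k$ as $2\partial$, where $\partial$ is the derivation
$$\partial u=\tfrac12HQ_1u,\qquad \partial Q_k=\tfrac12(uu^\top Q_{k+1}+Q_{k+1}uu^\top).$$
Applying these identities for $j=4,3,2,1$ gives $D_1^2D_2^2D_3^2D_4\beta_4=8\,\partial^3\langle Q_1\rangle$. We compute
$$\partial\langle Q_1\rangle=\langle Q_1HQ_1\rangle+\langle I\rangle\langle Q_2\rangle,$$
$$\partial^2\langle Q_1\rangle=\langle Q_1HQ_1HQ_1\rangle+2\langle I\rangle\langle Q_2HQ_1\rangle+2\langle Q_2\rangle\langle HQ_1\rangle+\langle I\rangle^2\langle Q_3\rangle.$$
At initialization, $Q_k=p_{k-1}I$, $\partial u=\frac12Hu$ and $\partial Q_k=p_kuu^\top$. The derivatives of the four terms are then:

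* $q_3+2p_1q_2+p_1q_1^2$ for the first;
* $2(p_1q_2+p_2q_1+p_1q_1^2+p_1^2q_1)$ for each of the second and third;
* $p_3+3p_2q_1$ for the fourth.

Their sum is
$$\partial^3\langle Q_1\rangle=p_3+q_3+6p_1q_2+7p_2q_1+5p_1q_1^2+4p_1^2q_1.$$
Subtracting the same expression with $p$ and $q$ exchanged leaves
$$q_1(p_2-p_1^2)-p_1(q_2-q_1^2).$$
By (6), this equals $-\eta_1\eta_4^2(m_3-m_2^2)$. ∎

Since $m_1=1$ and $\mu$ has no atom at zero, Cauchy–Schwarz gives $m_3>m_2^2$ unless $\mu$ is a point mass. For Gaussian layers, $m_3-m_2^2=5-4=1$.

### C.6 Proving Theorem 4.3(b) and (c)

The solution is analytic in $(t,\varepsilon,X,Y)$, and its signal $R=\varepsilon Y^\top X-\beta X^\top X$ is $O(\varepsilon)$. Iterating the fundamental theorem of calculus gives the Chen–Fliess expansion [19]
$$\beta(t)=\sum_{k=1}^7\mathcal I_k[R](t)+O(\varepsilon^8),\qquad \mathcal I_k[R](t)=\int_{0<t_k<\dots<t_1<t}D_{R(t_k)}\cdots D_{R(t_1)}\beta\;dt_1\cdots dt_k,$$
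with derivatives evaluated at initialization. Here $\mathcal I_1[R]=\kappa\int_0^tR$, and $\mathcal I_k=\mathcal I_k^{\rm rev}$ for $k\le6$ by Lemma C.1.

The coefficient of $\varepsilon^k$ in $\beta$ solves a linear integral equation. Its forcing depends only on the data, on $\mathcal I_1,\dots,\mathcal I_k$, and on lower coefficients. By induction, the two networks have the same coefficients through order six, which proves (b). At order seven,
$$E(t)+\kappa\int_0^tE(t')X^\top X\,dt'=J(t),\qquad J=(\mathcal I_7-\mathcal I_7^{\rm rev})[\rho], \tag{7}$$
where $\rho(t)=Y^\top Xe^{-\kappa X^\top Xt}$ is the lazy signal.

For (c), Lemma C.2 shows that $\mathcal P$ is a nonzero polynomial. Fix $\eta$ with $\mathcal P(\eta)\ne0$. Choose four orthogonal inputs in $\mathbb R^4$ and scalar labels such that
$$\kappa X^\top X=\operatorname{diag}(\omega_j),\qquad Y^\top X=(s_j\omega_j)_j,\qquad \omega_j=N^{5-j}.$$
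Then $\rho_j(t)=s_j\omega_je^{-\omega_jt}$. Each iterated integral in $J(1)$ is a monomial in $s$ times the probability that independent exponential variables occur in a prescribed order before time one. As $N\to\infty$, variables with smaller $j$ come first with probability tending to one, while variables with equal $j$ are exchangeable. Hence
$$J(1)\longrightarrow\sum_{k_1+\dots+k_4=7}\ \prod_j\frac{s_j^{k_j}}{k_j!}\,\Big(D_1^{k_1}\cdots D_4^{k_4}\beta-\big(D_1^{k_1}\cdots D_4^{k_4}\beta\big)^{\rm rev}\Big).$$
In the fourth entry, the coefficient of $s_1^2s_2^2s_3^2s_4$ is $\mathcal P(\eta)/8\ne0$. So $J(1)\ne0$ for some $s$ and $N$, and (7) shows that $E\not\equiv0$ for this dataset.

The weights in (3) do not depend on $c$ or $d$. Padding with zeros thus gives such a dataset for every $c$, every $d\ge4$ and every sample size at least four. Since $E$ is analytic in $(t,X,Y)$, it is not identically zero in $t$ for almost every dataset, and its zeros in $t$ are then isolated. ∎
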